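# Optimal sure screening without inverse probability weights for responses missing at random through a few detectable covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies how weak a full-data conditional quantile signal can be if sure screening is to remain possible with responses missing at random. Suppose that the inverse propensity score is a bounded $\beta$-Hölder function of a fixed number $s$ of covariates, mapped to the unit cube, and that a first screening step can detect these covariates. For $p\ge n$ and $\log p=o(n)$, the minimax signal level is of order $\log p/n+(\log p/n^3)^{\beta/s}$. If the $s$ covariates have a bounded density and $\beta\ne s/4$, it is of order $\log p/n+(\log p/n^2)^{2\beta/s}$. One multiscale procedure attains both levels. It estimates neither the propensity score nor a quantile, and it discards covariates unrelated to the response, the missing indicator and the first-step covariates. For rough propensity scores, both levels lie below the accuracy with which the signal itself can be estimated.

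**Key words:** Ultrahigh dimensional data, feature screening, missing at random, sure screening property, minimax rate

## 1. Introduction

When the number $p$ of covariates grows exponentially with the sample size $n$, an analysis usually begins by removing most of them. A removal rule has the sure screening property if it keeps all active covariates with probability tending to one. Its quality is measured by the weakest signal for which this holds.

For complete data, [1] introduced screening by marginal correlation. Model-free indices followed, including those of [2] and [3] and the conditional quantile utility of [4].

For responses missing at random, [5] estimated a full-data utility by inverse probability weighting. Wang, Gao and Lai [6] did so for the utility of [4] and averaged over quantile levels. Their main theorem gives sure screening for utilities of order $n^{-\alpha}$, $\alpha<1/4$, with an error exponent of order $n^{1-2\alpha}$. Its proof assumes that a first step recovers the covariates driving the missingness, and that a logistic model for the propensity score is then estimated at the root-$n$ rate. [7] also screened the missing indicator first, and then used kernel imputation. [8] avoided weights by applying full-data methods to a response imputed through the missing indicator. This needs a marginal signal in the observed data, which a full-data signal does not guarantee (Example 3.3).

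Outside screening, [9] debiased inverse probability weighting under a sparse logistic propensity score with no outcome model, and [10] developed related debiasing for black-box nuisance classes. Lower bounds for such estimation problems appear in [11] and [12].

We show that screening can succeed where estimation of the utility cannot. If the full-data utility of $X_k$ is large, then *some* smooth weighting of the complete cases reveals it. Whether such a weighting exists can be tested without knowing which weighting is correct. This leads to three results, all for a bounded number of detectable covariates driving the missingness.

1. In the logistic setting of [6], with $\log p\asymp n^\xi$, sure screening holds for every $\alpha<1-\xi$, with an error exponent of order $n^{1-\alpha}$. The link may be any unknown monotone function bounded away from zero.
2. For Hölder propensity scores we obtain the two signal levels in the abstract, with lower bounds that match up to constants.
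3. No rule can reliably separate utility zero from utility $cn^{-2\beta/s}/\log^4n$. Hence, when $2\beta/s<1-\xi$, our signal levels are smaller by a power of $n$ than any guarantee obtained by estimating the utilities accurately.

The tools come from distribution testing. Multiscale tests against Lipschitz or smooth functions were studied by [13] and [14]. Cell statistics normalized by their counts, and lower bounds that mix heavy and light cells, are familiar from closeness testing [15, 16]. The random-sign lower bound follows [17], and the moment matching in Theorem 2.4 follows the approach of [12]. The contribution here is the reduction of missing-data screening to such tests and the resulting screening boundaries, which to our knowledge are new.

Section 2 gives the procedure and the theorems, and Section 3 gives examples. Section 4 concludes, and Section 5 contains the proofs.

## 2. Multiscale Feature Screening

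Let $Y$ be the response, $\boldsymbol X=(X_1,\dots,X_p)^T$ the covariates, and $\delta$ the indicator that $Y$ is observed. The data are $n$ independent copies of $(\boldsymbol X,\delta,\delta Y)$, with $p\ge n\ge16$. The active set $\mathcal A$ consists of the covariates on which $F(y\mid\boldsymbol X)$ depends.

### 2.1. Screening method

Let $Q_\tau$ be the $\tau$ quantile of $Y$, and write $F_k(t)=P(X_k<t)$. For a nonempty set $\mathcal T\subseteq(0,1)$, put
$$
d_{k,\tau}(t)=E\big[\{\tau-I(Y<Q_\tau)\}I(X_k<t)\big],\qquad
U_k=\sup_{\tau\in\mathcal T}E\,d_{k,\tau}(X_k)^2 .
$$
The quantity $E\,d_{k,\tau}(X_k)^2$ is the utility $\|d^*_{k,\tau}\|$ of [6]. A lower bound on it at one level in $\mathcal T$, or on a model average over such levels, is a lower bound on $U_k$. For the missing indicator, put
$$
c_k(t)=\operatorname{cov}\{\delta,I(X_k<t)\},\qquad \omega_k=E\,c_k(X_k)^2 .
$$

Fix integers $s_0\ge1$ and $r\ge0$, and a number $L$ with
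$$
(4s_0+8)\log p\le L\le n. \tag{1}
$$
Take disjoint subsamples $I_0,I_1$ of size $N=\lfloor n/2\rfloor$. Let $S$ be an index set with $|S|\le s_0$. The statistic has three ingredients.

*Centered indicators.* With $\hat F_k(t)=N^{-1}\sum_{l\in I_0}I(X_{lk}<t)$, let
$$
b_k(x)=N^{-1/2}\big(I(x<X_{lk})-\hat F_k(X_{lk})\big)_{l\in I_0}\in\mathbb R^N .
$$

*Gates.* A gate is a function $g=\delta I(Y<y)I(X_S\in H)$. Here $y\in(-\infty,\infty]$, and $H$ is an open or closed half-space, the empty set or the whole space. Let $\mathcal G_S$ contain one gate for each pattern of values that gates take on $I_0$, chosen using $I_0$ only. By Sauer's lemma, $|\mathcal G_S|\le(N+1)^{s_0+2}$.

*Local monomials.* Let $V_S=(\Phi(X_l))_{l\in S}$, where $\Phi$ is the standard normal distribution function. For $0\le j\le J=\lceil2\log_2n\rceil$, divide the unit cube into cells of side $2^{-j}$. If $v$ lies in the cell $a$ with lower corner $v_a$, let $\phi_j(v)$ be the vector of all monomials of degree at most $r$ in $2^j(v-v_a)$, divided by the square root of their number. For $S=\emptyset$ there is one cell and $\phi_j=1$.

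Given $(k,S,g,j)$, form the matrices
$$
\psi_i=g(\delta_i,Y_i,X_{i,S})\,\phi_j(V_{i,S})\,b_k(X_{ik})^T,\qquad i\in I_1 .
$$
They are observable and have Frobenius norm at most one. Suppose that cell $a$ contains $N_a$ observations of $I_1$, and set $m_a=\lfloor N_a/2\rfloor$. Let $G_a$ be the first $m_a$ of their indices and $G_a'$ the next $m_a$. Define
$$
T=\sum_{a:\,m_a\ge1}\frac1{m_a}\Big\langle\sum_{i\in G_a}\psi_i,\sum_{i\in G'_a}\psi_i\Big\rangle,\qquad M=\#\{a:m_a\ge1\},
$$
$$
\hat R_{k,S}=\max_{g\in\mathcal G_S,\ 0\le j\le J}\ \frac{T}{4\sqrt{ML}+10L}.
$$
The two screening steps are
$$
\hat{\mathcal B}=\{k:\hat R_{k,\emptyset}\ge1\},\qquad
\hat{\mathcal A}=\{k:\hat R_k\ge1\},\quad\text{where }\ \hat R_k=\max_{S\subseteq\hat{\mathcal B},\,|S|\le s_0}\hat R_{k,S}.
$$

### 2.2. Sure screening properties

Let $\mathcal H(\beta,\Gamma)$ be the class of functions on $[0,1]^s$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $\Gamma$, and whose highest such derivatives are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $\Gamma$. We use the following conditions.

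- **C1.** There is a set $\mathcal A_\delta$ of size $s$, $1\le s\le s_0$, such that almost surely
$$
1/P(\delta=1\mid\boldsymbol X,Y)=w_0(\theta^TX_{\mathcal A_\delta})\,w(V_{\mathcal A_\delta}).
$$
Here $\theta\in\mathbb R^s$, the function $w_0:\mathbb R\to[0,\Gamma]$ is monotone, and $w\in\mathcal H(\beta,\Gamma)$ with $0<\beta\le r+1$.
- **C2.** $P(Y<Q_\tau)=\tau$ for all $\tau\in\mathcal T$.
- **C3.** $V_{\mathcal A_\delta}$ has a Lebesgue density bounded by $\Gamma$.

**Remark:** The procedure does not know $\mathcal A_\delta,\theta,w_0,w,\beta$ or $\Gamma$. With $w\equiv1$, (C1) covers every logistic propensity score in at most $s_0$ covariates that is bounded away from zero, with no moment condition. With $w_0\equiv1$, it is a nonparametric model. Condition (C2) holds whenever $Y$ has a continuous distribution, and is weaker than the density condition of [6]. Condition (C3) is used only where stated.

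Define
$$
\Delta_0(L)=\frac Ln,\qquad
\Delta_1(L)=\frac Ln+\Big(\frac L{n^3}\Big)^{\beta/s},\qquad
\Delta_2(L)=\frac Ln+\Big(\frac L{n^2}\Big)^{2\beta/s}.
$$

**Theorem 2.1** (Sure screening property). *Assume (1), (C1) and (C2), and let $\Delta=\Delta_1(L)$. If $w$ is constant, one may take $\Delta=\Delta_0(L)$. If (C3) holds, one may take $\Delta=\Delta_2(L)$, provided that $\beta\ne s/4$ or $L\ge\log^4n$. There is a constant $C=C(s_0,r,\beta,\Gamma)$ such that, with probability at least $1-Ce^{-L/2}$:*

*(a) $k\in\hat{\mathcal B}$ for every $k$ with $\omega_k\ge CL/n$;*

*(b) $\hat R_{k,\mathcal A_\delta}\ge1$ for every $k$ with $U_k\ge C\Delta$.*

*In particular, if $\min_{k\in\mathcal A_\delta}\omega_k\ge CL/n$ and $\min_{k\in\mathcal A}U_k\ge C\Delta$, then*
$$
P(\mathcal A\subseteq\hat{\mathcal A})\ge1-Ce^{-L/2}. \tag{2}
$$

Part (b) does not involve the first step. Any data-dependent set, such as the first-step set of [6], may therefore replace $\hat{\mathcal B}$. The condition on $\omega_k$ is then dropped, and $P(\mathcal A_\delta\not\subseteq\hat{\mathcal B})$ is subtracted from the right side of (2).

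To describe the selected set, define
$$
v_{k,S}(t)=\operatorname{var}\{P(X_k<t\mid\delta,Y,X_S)\},\qquad \eta_{k,S}=E\,v_{k,S}(X_k).
$$
This is the unnormalized dependence coefficient of [18]. It is zero when $X_k$ is independent of $(\delta,Y,X_S)$. Put
$$
\mathcal B=\{k:\eta_{k,\emptyset}>L/n\},\qquad
\mathcal M=\Big\{k:\max_{S\subseteq\mathcal B,\,|S|\le s_0}\eta_{k,S}>L/n\Big\}.
$$

**Theorem 2.2** (Model size). *Assume (1). For every law of $(\boldsymbol X,Y,\delta)$, we have $P(\hat{\mathcal A}\subseteq\mathcal M)\ge1-Ce^{-L/2}$, where $C$ is an absolute constant.*

Thus, if $|\mathcal M|\le d$, a bound of the form (2) also holds for the rule that keeps the $d$ largest $\hat R_k$.

The next two theorems concern arbitrary, possibly randomized, rules $\tilde{\mathcal A}$. In both, $s\ge1$ and $\beta>0$ are fixed, $1/2\in\mathcal T$, and $\Gamma\ge\Gamma_0$. The constants $\Gamma_0,c,C$ depend only on $(s,\beta)$. All laws satisfy (C1) and (C2) with $w_0\equiv1$ and $\mathcal A_\delta=\{1,\dots,s\}$, and the rule may use this information.

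**Theorem 2.3** (Optimality). *Let $i\in\{1,2\}$ and $2s\le n\le p\le e^n$. For every rule with $|\tilde{\mathcal A}|\le\sqrt p$ there is a law, satisfying (C3) if $i=2$, under which*
$$
\min_{k\in\mathcal A_\delta}\omega_k\ge c,\qquad \min_{k\in\mathcal A}U_k\ge c\,\Delta_i(\log p),\qquad|\mathcal M|\le s+1,
$$
*and yet $P(\mathcal A\subseteq\tilde{\mathcal A})\le Cn^{-3/16}$.*

Take $\log p=o(n)$ and $L=(4s_0+8)\log p$. Then Theorems 2.1–2.3 determine the minimax signal level up to constants, over laws that satisfy the first-step condition and have $|\mathcal M|\le\sqrt p$. Under (C3), the proviso at $\beta=s/4$ in Theorem 2.1 applies.

**Theorem 2.4** (Limit of utility estimation). *Let $k>s$ and let $n$ be sufficiently large. For every rule there are two laws $P_0,P_1$ satisfying (C3) and $\min_{j\le s}\omega_j\ge c$ such that $X_k$ is independent of $Y$ under $P_0$, while $U_k\ge cn^{-2\beta/s}/\log^4n$ under $P_1$, and*
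$$
P_1(k\in\tilde{\mathcal A})\le P_0(k\in\tilde{\mathcal A})+1/4 .
$$

Apply this to a thresholded estimator. It follows that no uniform bound $P(|\hat U_k-U_k|\ge n^{-\alpha})\to0$, of the kind used in [6], can hold over the Hölder model when $\alpha>2\beta/s$. Theorem 2.4 also shows that, in this range, keeping all covariates of utility $n^{-\alpha}$ sometimes forces a rule to keep one of utility zero.

## 3. Examples

In the first two examples, $\log p\asymp n^\xi$ with $0<\xi<1$, condition (C2) holds, and $\min_{k\in\mathcal A}U_k\asymp n^{-\alpha}$. The first step is assumed to retain $\mathcal A_\delta$.

**Example 3.1** (Logistic propensity score). Let (C1) hold with $w\equiv1$. Choose $L=cn^{1-\alpha}$ with $c$ small. For every $0\le\alpha<1-\xi$, the probability of missing an active covariate is at most $C\exp(-cn^{1-\alpha}/2)$ for large $n$. The corresponding range and exponent in [6] are $\alpha<1/4$ and $n^{1-2\alpha}$.

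**Example 3.2** (Hölder propensity score). The theorems give the following limits on $\alpha$.

| Task | Limit on $\alpha$ | $s=4,\ \beta=1,\ \xi=0.1$ |
|---|---|---|
| Separating utility $n^{-\alpha}$ from zero | at most $2\beta/s$ | at most 0.5 |
| Sure screening, any covariate law | $\min\{1-\xi,(3-\xi)\beta/s\}$ | 0.725 |
| Sure screening under (C3) | $\min\{1-\xi,(4-2\xi)\beta/s\}$ | 0.9 |

**Example 3.3** (A signal hidden by missingness). Let $X_1,X_2$ be independent signs with $P(X_1=1)=2/3$ and $P(X_2=1)=1/2$. Let $Y=X_1X_2W$, with $W$ independent and uniform on $(0,1)$. Observe $Y$ with probability $1/2$ if $X_1=1$, and always if $X_1=-1$. Among complete cases $X_1$ is a fair sign, so $X_2$ is independent of $(\delta,\delta Y)$. Its utility at $\tau=1/2$ is nevertheless $1/288$, and Theorem 2.1 retains it when $L=o(n)$.

**Example 3.4** (Correlated covariates). Let $\boldsymbol X$ be Gaussian with correlations $\varrho^{|j-k|}$, where $|\varrho|<1$ is fixed, and assume (C1). Let $h$ be the distance from $k$ to $D=\mathcal A\cup\mathcal A_\delta\cup S$. Given $X_D$, the covariate $X_k$ is independent of $(\delta,Y)$. The squared maximal correlation of $X_k$ and $X_D$ equals their squared multiple correlation, which is at most $2\varrho^{2h}$. Hence $\eta_{k,S}\le\varrho^{2h}/2$ and $|\mathcal M|=O\{(|\mathcal A|+s)\log n\}$.

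## 4. Conclusion

When a fixed number of detectable covariates drive the missingness, full-data quantile signals can be screened without estimating a propensity score. For Hölder propensity scores the resulting signal levels are minimax, and for rough ones they cannot be reached by estimating the utilities. The selected set may include covariates related only to the missingness. The results do not cover a growing number of covariates in the propensity score, and the constants have not been tuned or tested by simulation.

## 5. Supplementary material: Technical proofs

Constants $c,C>0$ may change from line to line. Let $E'$ denote expectation over a new observation, conditionally on the data in $I_0$.

If $Z_1,\dots,Z_N$ are i.i.d. with values in $[0,1]$, then $Ee^{Z_1}\le e^{2EZ_1}$ and $Ee^{-Z_1}\le e^{-EZ_1/2}$. Hence, with probability at least $1-2e^{-L}$,
$$
\tfrac12NEZ_1-L\le\sum_iZ_i\le2NEZ_1+L. \tag{3}
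$$

In the first two lemmas we condition on $I_0$ and fix $(k,S,g,j)$. Let $f_a$ be the probability of cell $a$, omitting cells with $f_a=0$. Put
$$
\lambda_a=Nf_a,\qquad\mu_a=E'(\psi\mid V_S\in a),\qquad\Theta=\sum_am_a\|\mu_a\|^2,\qquad\bar M=\sum_a\min(1,\lambda_a^2).
$$

**Lemma 5.1.** *With probability at least $1-4e^{-L}$, we have $|T-\Theta|\le\Theta/2+4\sqrt{ML}+5L$.*

*Proof.* Condition on the cells of all observations in $I_1$. We may assume $M\ge1$. Let $A_a=m_a^{-1/2}\sum_{i\in G_a}(\psi_i-\mu_a)$, and define $A'_a$ from $G'_a$ in the same way. These matrices are independent and centered, and
$$
T-\Theta=\sum_a\sqrt{m_a}\,\langle\mu_a,A_a+A'_a\rangle+\sum_a\langle A_a,A'_a\rangle .
$$
Hoeffding's lemma gives $Ee^{\langle u,A_a\rangle}\le e^{\|u\|^2/2}$. So the first sum has absolute value at most $2\sqrt{\Theta L}\le\Theta/2+2L$, except with probability $2e^{-L}$.

Let $\epsilon_i$ be independent fair signs and let $W$ be a standard Gaussian matrix. We use symmetrization, the identity $e^{u\|x\|^2}=Ee^{\sqrt{2u}\langle W,x\rangle}$, and Jensen's inequality. For $0\le t\le1/16$ they give
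$$
Ee^{t\|A_a\|^2}\le E\exp\Big(\frac{4t}{m_a}\Big\|\sum_{G_a}\epsilon_i\psi_i\Big\|^2\Big)
\le E\exp\Big(\frac{4t}{m_a}\sum_{G_a}\langle W,\psi_i\rangle^2\Big)\le(1-8t)^{-1/2}\le e^{8t}.
$$
Thus $Ee^{z\langle A_a,A'_a\rangle}\le Ee^{z^2\|A_a\|^2/2}\le e^{4z^2}$ for $|z|\le1/3$. Apply Chernoff's bound with $z=\min\{\sqrt{L/(4M)},1/3\}$. The second sum then has absolute value at most $4zM+L/z\le4\sqrt{ML}+3L$, except with probability $2e^{-L}$. □

**Lemma 5.2.** *With probability at least $1-4e^{-L}$,*
$$
c\sum_a\min(\lambda_a,\lambda_a^2)\|\mu_a\|^2-L\ \le\ \Theta\ \le\ N\sum_af_a\|\mu_a\|^2+\frac L2,\qquad M\le2\bar M+L .
$$

*Proof.* The upper bound on $\Theta$ follows from $m_a\le N_a/2$ and (3).

Multinomial counts are negatively associated [19]. Therefore $E\prod_ah_a(N_a)\le\prod_aEh_a(N_a)$ for nonnegative functions that are all increasing or all decreasing. Since $P(N_a\ge2)\le\min(1,\lambda_a^2)$, we get $Ee^M\le e^{2\bar M}$. Markov's inequality gives the bound on $M$.

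Let $u=\|\mu_a\|^2\le1$. If $\lambda_a\le4$, then $P(N_a=2)\ge c\lambda_a^2$ because $N\ge8$. Hence
$$
Ee^{-um_a}\le1-(1-e^{-u})P(N_a\ge2)\le e^{-cu\lambda_a^2}.
$$
If $\lambda_a>4$, then $m_a\ge(N_a-1)/2$ gives
$$
Ee^{-um_a}\le\exp\{u/2-\lambda_a(1-e^{-u/2})\}\le e^{-u\lambda_a/8}.
$$
Multiply these bounds and apply Markov's inequality to $e^{-\Theta}$. □

For each $k$, fix a nonrandom $\tau_k\in\mathcal T$ with $E\,d_{k,\tau_k}(X_k)^2\ge U_k/2$.

**Lemma 5.3.** *There is an event $\mathcal E$ of probability at least $1-Ce^{-L/2}$, with $C$ absolute, on which the following hold for all $k$, $|S|\le s_0$, $g\in\mathcal G_S$ and $j\le J$.*

*(i) $\sup_t|\hat F_k(t)-F_k(t)|^2\le L/(2N)$.*

*(ii) Every gate $g_0$ for $S$ has a representative $g'\in\mathcal G_S$ with $E'|g_0-g'|\le8L/N$.*

*(iii) Inequality (3) holds for $d_{k,\tau_k}(X_{lk})^2$, for $c_k(X_{lk})^2$ and for $v_{k,S}(X_{lk})$, $l\in I_0$.*

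*(iv) The conclusions of Lemmas 5.1 and 5.2 hold.*

*On $\mathcal E$, if $\hat R_{k,S}<1$, then for all such $g,j$ the quantity $e_j=\sum_af_a\|\mu_a\|$ satisfies*
$$
e_j\le1,\qquad e_j^2\le C\,\frac{n+K}{n^2}\big(\sqrt{\bar ML}+L\big),\qquad\text{where }K=2^{j|S|}. \tag{4}
$$

*Proof.* For fixed $k$, (i) fails with probability at most $2e^{-L}$ by the Dvoretzky–Kiefer–Wolfowitz inequality [20].

For (ii) we use the $\varepsilon$-net theorem [21]. If a class of sets has growth function $\Pi$ and $\varepsilon N\ge8$, then the probability that some member of measure greater than $\varepsilon$ contains none of $N$ i.i.d. points is at most $2\Pi(2N)2^{-\varepsilon N/2}$. The sets on which two gates differ have $\Pi(2N)\le(n+1)^{2s_0+4}\le e^L$. With $\varepsilon=8L/N$, (ii) fails for fixed $S$ with probability at most $2e^{-L}$.

There are at most $2p^{2s_0+4}\le2e^{L/2}$ tuples $(k,S,g,j)$. A union bound now gives the probability of $\mathcal E$.

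If $\hat R_{k,S}<1$, Lemma 5.1 gives $\Theta\le16\sqrt{ML}+30L$. Lemma 5.2 then gives
$$
\sum_a\min(\lambda_a,\lambda_a^2)\|\mu_a\|^2\le C(\sqrt{\bar ML}+L).
$$
We have $\lambda_a^2=\max(1,\lambda_a)\min(\lambda_a,\lambda_a^2)$ and $\sum_a\max(1,\lambda_a)\le K+N$. The Cauchy–Schwarz inequality proves (4). □

**Proof of Theorem 2.1.** Work on $\mathcal E$, and write $b=b_k(X_k)$ and $h=I(Y<Q_{\tau_k})$.

*Step 1: reduction to vector means.* The coordinates of $\sqrt N\,E'(hb)$ are
$$
\operatorname{cov}\{h,I(X_k<t)\}+(Eh)\{F_k(t)-\hat F_k(t)\},\qquad t=X_{lk},\ l\in I_0 .
$$
By (C2), the covariance equals $-d_{k,\tau_k}(t)$. The same formula holds with $\delta$ in place of $h$, and the covariance is then $c_k(t)$. By (i) and (iii),
$$
U_k\le C\{\|E'(hb)\|^2+L/n\},\qquad\omega_k\le C\{\|E'(\delta b)\|^2+L/n\}. \tag{5}
$$
If $\hat R_{k,\emptyset}<1$, then (4) gives $\|E'(gb)\|^2\le CL/n$ for all $g\in\mathcal G_\emptyset$. Since $\delta$ is a gate, (ii) and (5) give $\omega_k\le CL/n$. This proves (a), after enlarging $C$.

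*Step 2: the weighting identity.* Let $S=\mathcal A_\delta$, and suppose that $\hat R_{k,S}<1$. For $u\ge0$, the function $g_u=\delta h\,I\{w_0(\theta^TX_S)>u\}$ is a gate because $w_0$ is monotone. By (C1),
$$
E'(hb)=E'(\delta\,w_0\,w\,hb)=\int_0^\Gamma E'(g_uw\,b)\,du .
$$
By (ii),
$$
\|E'(hb)\|\le\Gamma\max_{g\in\mathcal G_S}\|E'(gwb)\|+CL/n. \tag{6}
$$

*Step 3: decomposition of $w$.* On each cell of level $j$, let $p_j$ be the Taylor polynomial of $w$ of degree $\lceil\beta\rceil-1\le r$ at the lower corner. Put $p_{-1}=0$. Then $\|w-p_j\|_\infty\le C2^{-j\beta}$.

On a cell $a$ of level $j$, the difference $p_j-p_{j-1}$ is a polynomial bounded by $C2^{-j\beta}$. All norms on polynomials of degree at most $r$ on the unit cube are equivalent. So this difference equals $u_{j,a}^T\phi_j$ with $\|u_{j,a}\|\le C2^{-j\beta}$. Therefore
$$
\|E'(gwb)\|\le\sum_{j=0}^J\sum_af_a\|u_{j,a}\|\,\|\mu_a\|+C2^{-J\beta}
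\le C\sum_{j=0}^J2^{-j\beta}e_j+Cn^{-2\beta}. \tag{7}
$$
If $w$ is constant, only $j=0$ occurs and there is no remainder. Since $e_0^2\le CL/n$, this settles the case $\Delta=\Delta_0(L)$.

For the other cases, put $\rho=\beta/s$ and $K=2^{js}$, so that $2^{-j\beta}=K^{-\rho}$.

*Step 4: arbitrary covariate law.* Let $K_*=(n^3/L)^{1/2}\ge n$. Since $\bar M\le\min(K,n)$, (4) gives
$$
e_j\le C\begin{cases}(L/n)^{1/2},&K\le L,\\ (KL)^{1/4}n^{-1/2},&L<K\le n,\\ \min\{1,(K/K_*)^{1/2}\},&K>n.\end{cases}
$$
The three ranges contribute to $\sum_jK^{-\rho}e_j$ as follows.

- The first contributes at most $C\sqrt{L/n}$.
- If $\rho>1/4$, the second contributes at most $CL^{1/4}n^{-1/2}$. If $\rho\le1/4$, it has at most $C\log(en/L)$ terms, each at most $Cn^{-\rho}(L/n)^{1/4}$. Their sum is at most $Cn^{-\rho}(L/n)^{1/8}\le CK_*^{-\rho}$.
- The third contributes at most $CK_*^{-\rho}$ if $\rho<1/2$, and at most $Cn^{-1/2}$ otherwise.

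Also $n^{-2\beta}\le K_*^{-\rho}$. By (5)–(7), $U_k\le C(L/n+K_*^{-2\rho})=C\Delta_1(L)$.

*Step 5: bounded density.* Now let $K_*=n^2/L$. Under (C3), $f_a\le\Gamma/K$, so $\bar M\le\min(K,\Gamma n^2/K)$. Treating $K\le n$ and $K>n$ separately in (4), we get
$$
e_j\le C\big[\sqrt{L/n}+\min\{1,(K/K_*)^{1/4}\}\big].
$$
The sum $\sum_jK^{-\rho}\min\{1,(K/K_*)^{1/4}\}$ is at most $CK_*^{-\rho}$ if $\rho<1/4$, at most $CK_*^{-1/4}$ if $\rho>1/4$, and at most $CK_*^{-1/4}\log n$ if $\rho=1/4$.

Since $K_*^{-1/4}=L^{1/4}n^{-1/2}$, the last two bounds are at most $C\sqrt{L/n}$ under the stated proviso. Hence $U_k\le C\Delta_2(L)$.

This proves (b), after enlarging $C$. Inequality (2) follows from (a) and (b). □

**Proof of Theorem 2.2.** Work on $\mathcal E$. The cell, the gate and $\phi_j$ are functions of $(\delta,Y,X_S)$, and $\|g\phi_j\|\le1$. Jensen's inequality, (i) and (iii) give
$$
\sum_af_a\|\mu_a\|^2\le E'\big\|E'\{b_k(X_k)\mid\delta,Y,X_S\}\big\|^2
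=\frac1N\sum_{l\in I_0}\big\{v_{k,S}+(F_k-\hat F_k)^2\big\}(X_{lk})
\le2\eta_{k,S}+\frac{3L}{2N}.
$$
Lemma 5.2 yields $\Theta\le n\eta_{k,S}+2L$. If $\eta_{k,S}\le L/n$, Lemma 5.1 gives $T\le4\sqrt{ML}+9.5L$ for all $g,j$, so $\hat R_{k,S}<1$. Taking $S=\emptyset$ shows $\hat{\mathcal B}\subseteq\mathcal B$, and it follows that $\hat{\mathcal A}\subseteq\mathcal M$. □

**A common construction.** For the lower bounds we build finite measures on $(\boldsymbol X,Y,\delta)$ and normalize them. Write $V=V_{\{1,\dots,s\}}$, $Z=\operatorname{sign}(Y-1/2)$ and $B=\operatorname{sign}(X_k)$, where $k>s$.

The *base law* on a region has independent components: $V$ is uniform on the region, $Y$ is uniform on $(0,1)$, $\delta$ is Bernoulli$(1/2)$, and $X_{s+1},\dots,X_p$ are standard normal. Two corners each receive mass $n$ and carry a modified base law.

- On $(0,1/6)^s$, $Y$ is uniform on $(0,1/2)$.
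- On $(5/6,1)^s$, $Y$ is uniform on $(1/2,1)$ and $\delta=1$.

Divide $[1/3,2/3]^s$ into $m^s$ equal cubes. The *core* of a cube is the concentric cube with half its side. All remaining mass, at most $2n$, will lie on the cores, where $Y$ remains marginally uniform.

Let $\gamma=m^{-\beta}/4$. On each core the inverse propensity score will be $2$ or $2\pm\gamma$. To realize it, take a fixed smooth function equal to 2 on $[0,2/3]^s$ and to 1 on $[5/6,1]^s$. Add $0$ or $\pm\gamma$ times rescaled copies of a smooth bump, each equal to one on a core and supported inside its cube. The result lies in $\mathcal H(\beta,\Gamma_0)$ for a constant $\Gamma_0\ge6^s$. This gives (C1). Since $Y$ is uniform, (C2) holds.

After normalization each corner has probability at least $1/4$, so $E\delta\ge5/8-\gamma/4\ge9/16$. For $j\le s$ and $\Phi(t)<1/6$,
$$
d_{j,1/2}(t)=-F_j(t)/2,\qquad c_j(t)=(1/2-E\delta)F_j(t).
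$$
Hence $U_j\ge c$ and $\omega_j\ge c$ for $j\le s$.

In every construction, $(Y,X_k)$ has density $1+E(ZB)\,ZB$ relative to the product of its margins. Then $d_{k,1/2}=-\frac12E(ZB)\min(F_k,1-F_k)$, and
$$
U_k\ge\{E(ZB)\}^2/48. \tag{8}
$$

Finally, consider the observed part of a Poisson process whose intensity is the unnormalized measure. Its mass is at least $2n$, so it has at least $n$ points except with probability $2/n$. In random order, its first $n$ points form an i.i.d. sample from the normalized law. We apply the rule to these points, and return $\emptyset$ if there are too few. This changes probabilities by at most $2/n$.

**Proof of Theorem 2.3.** Take $m$ even and pair the cores into $K=m^s/2$ blocks. Let $\sigma=1$ on the first core of each block and $\sigma=-1$ on the second. Put $\lambda=n/K$.

For each $k>s$ we give three priors. Each yields a mixture $\mathbb Q_k$ of observed Poisson processes. For each there is a reference law $\mathbb Q_0$, not depending on $k$, such that
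$$
1+\chi^2(\mathbb Q_k,\mathbb Q_0)\le p^{1/8}. \tag{9}
$$

*Prior I.* Take $m=2$. Give each block mass $\lambda$ and density $1+uZB$ relative to its base law, where $u^2=\log p/(4n)$. The reference law has $u=0$. The observed density is $1+u\delta ZB$, so $1+\chi^2=e^{nu^2/2}=p^{1/8}$. Here $E(ZB)=u/3$, so $U_k\ge c\log p/n$. Condition (C3) holds.

*Prior II.* Give each block mass $\lambda$ and an independent fair sign $\epsilon$. Relative to the base law, use the density
$$
(1+\epsilon\sigma ZB)\{1+(1-\delta)\gamma\epsilon\sigma\}. \tag{10}
$$
It integrates to one. It gives the inverse propensity score $2+\gamma\epsilon\sigma$, and the conditional mean of $ZB$ in the block is $\gamma/2$.

Integrating out $Y$ when $\delta=0$ gives the observed density $1+\epsilon\zeta$, where
$$
\zeta=\sigma\{\delta ZB+(1-\delta)\gamma\}.
$$
Under the base law, $E\zeta=0$ and $|\zeta|\le1$. The reference law replaces every $\epsilon$ by zero. Then
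$$
1+\chi^2=\cosh^K(\lambda E\zeta^2)\le e^{n^2/(2K)} .
$$
Choose the smallest even $m$ with $K\ge12n^2/\log p$. Then (9) and (C3) hold, and $E(ZB)=\gamma/6$. By (8), $U_k\ge c(\log p/n^2)^{2\beta/s}$.

*Prior III.* Choose the smallest even $m$ with $K\ge12(n^3/\log p)^{1/2}$, so that $\lambda\le1/12$. Independently, make each block *heavy* with probability $h=\lambda/2$. A heavy block has mass one and the base law. The other blocks are as in Prior II. The reference law keeps the random heavy blocks and replaces every $\epsilon$ by zero.

Write $q_\lambda(\ell)=e^{-\lambda}\lambda^\ell/\ell!$. Under the reference law, a block has $\ell$ points with probability at least $hq_1(\ell)$, and these points are i.i.d. from the base law. Under the mixture, the density of this outcome changes by $(1-h)q_\lambda(\ell)D_\ell$, where
$$
D_\ell=E_\epsilon\prod_{i=1}^\ell(1+\epsilon\zeta_i)-1 .
$$
We have $D_0=D_1=0$. Products of the $\zeta_i$ over distinct subsets are orthogonal, so $ED_\ell^2\le2^\ell$. The divergence for one block is thus at most
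$$
\sum_{\ell\ge2}\frac{2^\ell q_\lambda(\ell)^2}{hq_1(\ell)}\le\frac eh\sum_{\ell\ge2}\frac{(2\lambda^2)^\ell}{\ell!}\le18\lambda^3 .
$$
The blocks are independent, so $1+\chi^2\le e^{18n^3/K^2}\le p^{1/8}$.

By Chebyshev's inequality, there are at most $n$ heavy blocks except with prior probability $2/n$. On this event the total mass is at most $4n$, and the other blocks have mass at least $n/2$. So $E(ZB)\ge\gamma/16$, and $U_k\ge c(\log p/n^3)^{\beta/s}$.

*Conclusion.* Under each prior, $k\in\mathcal A\subseteq\{1,\dots,s,k\}$. Every remaining covariate is independent of all other variables, so $|\mathcal M|\le s+1$. By (9) and two applications of the Cauchy–Schwarz inequality,
$$
\frac1{p-s}\sum_{k>s}\mathbb Q_k(k\in\tilde{\mathcal A})
\le p^{1/16}\Big\{\frac1{p-s}\sum_{k>s}\mathbb Q_0(k\in\tilde{\mathcal A})\Big\}^{1/2}\le2p^{-3/16}.
$$
Removing the Poissonization and the exceptional event of Prior III adds at most $C/n$. Hence some law with the stated properties has $P(k\in\tilde{\mathcal A})\le Cn^{-3/16}$.

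For $i=1$, use Prior I or III according to which term of $\Delta_1(\log p)$ is larger. For $i=2$, choose between Priors I and II in the same way. □

**Proof of Theorem 2.4.** Let $q=\lceil2\log_2n\rceil$. Markov's polynomial inequality states that $|f'(0)|\le2q^2\sup_{[0,1]}|f|$ for polynomials of degree at most $q$. By the Hahn–Banach and Riesz theorems, $f\mapsto f'(0)$ is represented on these polynomials by a signed measure on $[0,1]$ of total variation at most $2q^2$. Normalizing it gives a random pair $(\lambda,\varsigma)\in[0,1]\times\{-1,1\}$ with
$$
E(\varsigma\lambda)\ge\frac1{2q^2},\qquad E(\varsigma\lambda^\ell)=0\quad(2\le\ell\le q). \tag{11}
$$

Take $m=\lfloor(n/1000)^{1/s}\rfloor$ and $K=m^s$. Independently for each core, draw $(\lambda,\varsigma)$ and an independent fair sign $\epsilon$. Put on the core its base law multiplied by
$$
2\lambda(1+\kappa ZB)\{1+(1-\delta)\gamma\epsilon\}.
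$$
Under prior 1, let $\kappa=\varsigma\epsilon$. Under prior 0, let $\kappa$ be another independent fair sign. The inverse propensity score is $2+\gamma\epsilon$. Each core has mass at most 3, so (C3) holds.

Let $N_0$ and $N_1$ count the incomplete and complete cases in a core. Given the parameters, they are independent Poisson variables with means $\lambda(1+\gamma\epsilon)$ and $\lambda$. Given $(N_0,N_1,\kappa)$, the law of the data in the core involves no other parameter. If $N_1=0$, it does not involve $\kappa$ either. The total variation distance between the two mixtures in one core is therefore at most
$$
\sum_{i\ge0,\,j\ge1}\frac1{i!\,j!}\Big|E\big\{\varsigma\epsilon\,e^{-\lambda(2+\gamma\epsilon)}\lambda^{i+j}(1+\gamma\epsilon)^i\big\}\Big| .
$$
Expand the exponential. The term of degree one in $\lambda$ vanishes because $E\epsilon=0$. The terms of degrees $2,\dots,q$ vanish by (11). The rest is at most $\sum_{\ell>q}6^\ell/\ell!\le e^{12}2^{-q}$. Over all cores, the distance is at most $C/n$.

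It remains to fix $E(ZB)$ exactly. The integral of $ZB$ over the cores is $W=\sum\lambda(2+\gamma\epsilon)\kappa$. Its variance is at most $9K$. Its mean is zero under prior 0 and $K\gamma E(\varsigma\lambda)$ under prior 1.

Under each prior, multiply the measure on both corners by $1-\vartheta ZB$, where $\vartheta=(W-EW)/(2n)$ satisfies $|\vartheta|\le1$. This preserves the law of $(V,Y,\delta)$, the propensity score and the margin of $X_k$. The integral of $ZB$ over the whole space becomes exactly $EW$. So $X_k$ is independent of $Y$ under prior 0. Under prior 1, $E(ZB)\ge K\gamma/(6nq^2)$, and (8) gives $U_k\ge cn^{-2\beta/s}/\log^4n$.

Poisson processes with intensities $\nu,\nu'$ are within total variation distance $\{\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\}^{1/2}$. The change on the corners therefore moves each mixture by at most
$$
\sqrt{2n}\,E|\vartheta|\le\sqrt{9K/(2n)}<0.07 .
$$
After removing the Poissonization, the two prior averages of $P(k\in\tilde{\mathcal A})$ differ by at most $0.14+C/n$. This is less than $1/4$ for large $n$, so the required laws $P_0$ and $P_1$ exist. □
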